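# Attack Amplification in Human-Machine Teams and the Most Altruistic Local Rule That Bounds It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonatomic jobs placed on congestible servers by self-interested humans and programmable machines. Each job can reach only some of the servers, and an adversary adds delay to a server. We ask which machine decision rules keep the harm of an attack proportional to its strength. Minimizing the social cost does not: with monomial delays of degree at most $p$, an attack that is arbitrarily weak relative to the average delay can multiply the cost of an optimal system by a factor exponential in $p$. We propose a rule under which machines account only for the congestion they would cause one another if no humans were present. For all convex delays and all access constraints, it is optimal when machines control every job, and at any mix of humans and machines an attack of strength $a$ raises the average delay by at most $2a$. Our main theorem is a converse. Among continuous, shift-invariant rules that rate each server from its own delay function and loads, and that are optimal for all-machine populations, any rule that ever exceeds ours amplifies attacks without bound. Of the rules in this class with bounded amplification, ours has the lowest cost on every system without access constraints.

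## I. Introduction

Computing and transportation infrastructure is increasingly shared between people, who choose what is quickest for themselves, and autonomous agents, whose objectives an engineer may specify. When such a system is attacked, both groups react to the attack and then to each other. These reactions may do more damage than the attack itself, so the choice of the machines' objective is a security decision.

Brown [1] posed this design problem under the name *emergent security*. In his model, humans and uncoordinated machines schedule jobs on servers, an attacker slows one server, and each machine minimizes the average delay of all jobs. This altruistic rule performs well when every job can use every server. In an example with access constraints, however, it gives no benefit, and [1] leaves the effect of such constraints for further study.

Mixed populations go back to Harker [2]. Altruists help on unconstrained parallel links [3], but network-agnostic incentives that help heterogeneous users on some networks must hurt on others [4]. On series-parallel networks with restricted access and delays of degree $p$, altruists can raise the cost over the all-selfish cost by a tight factor of $1+p/2$ [5]. These results compare different populations on a fixed system. The effect of perturbing the system has been studied for selfish populations [6]–[8]. For selfish-altruistic mixtures, potential functions and uniqueness are known when all delays have the form $b_i+a_ix^p$ with a common $p$ [9], [10]. To our knowledge, no earlier work determines which machine rules keep a mixed population stable under attack.

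We measure a rule by its *attack gain*: the worst-case increase in average delay per unit of attack strength, over all convex delays and all access constraints. Humans alone, social-cost-minimizing machines alone, and fixed schedules each have gain at most one. We study *local* rules, which rate a server continuously from its delay function and its human and machine loads, and which shift the rating by any constant added to the delay. Such a rule is *efficient* if it is optimal whenever machines control all jobs. We obtain the following results.

**Altruism can cause collapse:** Under the rule of [1], a constrained system with monomial delays of degree at most $p$ can be exactly optimal, and yet cost exponentially more in $p$ after an arbitrarily weak attack on one server.

**A secure rule exists:** The *peer rule* rates a server by $\tau(x)+z\tau'(z)$, where $\tau$ is its delay function, $x$ its total load, and $z$ its machine load. This rule is efficient and has gain exactly $2$. The bound holds even if all servers are attacked at once.

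**No secure rule is more altruistic:** If an efficient local rule has finite gain, additional humans can never raise its rating of a server by more than they raise the delay. The peer rule is therefore the pointwise largest such rule. It is also the cheapest such rule on every unconstrained system, for every attack and every machine share.

We also give robustness and efficiency bounds for the peer rule on arbitrary networks with polynomial delays.

## II. Model

Let $\mathcal T$ be the set of nonnegative, nondecreasing, convex, continuously differentiable functions on $[0,\infty)$. A *system* has finitely many servers $i$, with delay functions $\tau_i\in\mathcal T$, and finitely many classes of infinitesimal jobs. Each class has a positive mass, a nonempty set of accessible servers, and a type, either human or machine. We write $R$ for the total mass and $\rho$ for the fraction belonging to machine classes. A system is *unconstrained* if all classes can access all servers. Jobs with only one accessible server are *pinned*. Unlike [1], we allow arbitrary access sets and unequal values $\tau_i(0)$.

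A *profile* divides each class among its accessible servers. It induces a human load $h_i$, a machine load $z_i$, and a total load $x_i=h_i+z_i$ on server $i$. We refer to the profile as $x$. For $\tau\in\mathcal T$, define the nondecreasing functions

$$g(s)=s\tau'(s),\qquad m(s)=\tau(s)+g(s).$$

The function $m$ is the marginal cost.

### A. Attacks

An attack is a vector $\alpha\ge0$ that replaces $\tau_i$ by $\tau_i^\alpha=\tau_i+\alpha_i$. Its strength is $\|\alpha\|_\infty$. The attacks in [1] are *single-server* attacks, which have exactly one nonzero entry. The cost of a profile is its average delay

$$\mathcal C^\alpha(x)=\frac1R\sum_i x_i\tau_i^\alpha(x_i).$$

By convexity, a profile is optimal exactly when each class uses only servers that minimize $m_i(x_i)+\alpha_i$ over its access set.

### B. Decision Rules and Teamed Scheduling

**Definition II.1.** A *local rule* $\Phi$ assigns to each $\tau\in\mathcal T$ a continuous *index* $\Phi[\tau]:[0,\infty)^2\to[0,\infty)$ such that

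$$\Phi[\tau](0,0)=\tau(0),\qquad \Phi[\tau+b]=\Phi[\tau]+b\quad\text{for all } b\ge0.$$

The second condition is *shift invariance*. Adding one constant to all delays changes neither human behavior nor the optimum, and this condition ensures that it does not change machine behavior either. The dependence on $\tau$ is otherwise arbitrary.

A profile is a *team equilibrium* under $\alpha$ if, within its access set, each human class uses only servers of least delay $\tau_i^\alpha(x_i)$, and each machine class uses only servers of least index $\Phi[\tau_i^\alpha](h_i,z_i)$. Equilibria exist by Kakutani's theorem. Summing over classes shows that an equilibrium $x$ and any profile $\tilde x$ satisfy

$$\sum_i\tau_i^\alpha(x_i)(h_i-\tilde h_i)\le0,\qquad \sum_i\Phi[\tau_i^\alpha](h_i,z_i)(z_i-\tilde z_i)\le0. \tag{1}$$

A local rule is *efficient* if every team equilibrium of every system with $\rho=1$ is optimal.

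**Proposition II.1.** *A local rule is efficient if and only if $\Phi[\tau](0,z)=m(z)$ for all $\tau$ and $z$.*

*Proof.* Sufficiency is the optimality condition above. For necessity, let $z,s>0$ and choose $b,\tilde b\ge0$ with $\Phi[\tau](0,z)+b=\Phi[0](0,s)+\tilde b$. The machine loads $(z,s)$ form an equilibrium on two unconstrained servers with delays $\tau+b$ and $\tilde b$. Optimality gives $m(z)+b=\tilde b$, so $\Phi[\tau](0,z)-m(z)=\Phi[0](0,s)$. Now let $s\to0$. The case $z=0$ holds by definition. ∎

The machines of [1] follow the *marginal-cost rule* $\Phi^{\rm mc}[\tau](h,z)=m(h+z)$. We introduce the *peer rule*

$$\Phi^{\rm peer}[\tau](h,z)=\tau(h+z)+z\tau'(z). \tag{2}$$

Both rules are local and efficient.

### C. Measuring Emergent Security

In [1], a system has *strong* emergent security if its equilibria are optimal under every attack. It has *weak* emergent security if they never cost more than the pre-attack optimal schedule held fixed. Neither property can hold for all systems, since humans may be inefficient on servers that machines cannot reach. To compare rules across all systems, we isolate the harm caused by the attack.

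**Definition II.2.** The *attack gain* of a local rule $\Phi$ is

$$G(\Phi)=\sup\frac{\mathcal C^\alpha(\hat x)-\mathcal C^0(x)}{\|\alpha\|_\infty}.$$

The supremum is over all systems, single-server attacks $\alpha$, team equilibria $x$ without attack, and team equilibria $\hat x$ under $\alpha$. The rule is *secure* if $G(\Phi)<\infty$.

## III. Contributions

All theorems in this section are proved in the Appendix.

### A. Altruistic teams can collapse under weak attacks

In the example of [1], constraints make altruistic machines ineffective. In general the consequences are far more severe.

**Theorem III.1.** *Let $1\le k<p$ be integers, let $\rho\in(0,1)$ and $\varepsilon>0$, and set*

$$\gamma=\Big(\frac{p+1}{k+1}\Big)^{pk/(p+k)}.$$

*There are a system with machine share $\rho$ and monomial delays of degree between $1$ and $p$, and a single-server attack $\alpha$, with the following properties under $\Phi^{\rm mc}$. The equilibrium total loads $x$ before the attack and $\hat x$ after it are unique, $x$ is optimal, and*

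$$\|\alpha\|_\infty\le\varepsilon\,\mathcal C^0(x),\qquad \mathcal C^\alpha(\hat x)\ge\gamma\,\mathcal C^0(x).$$

For $p=4$ and $k=1$ we have $\gamma>2$, and for $p=4k$ we have $\gamma\ge\frac12\,4^{p/5}$. Ignoring the attack would cost at most $(1+\varepsilon)\mathcal C^0(x)$. Weak emergent security therefore fails by an exponential factor, in a system that shows no inefficiency in normal operation.

The cause is a cascade. Displaced humans move onto a steep server, where they raise the marginal cost much more than the delay. Machines make room by moving to a flatter server, where they cause a larger increase in delay and displace the next group of humans.

### B. The peer rule is secure under all access constraints

**Theorem III.2.** *Consider any system and any attack $\alpha$, on any number of servers. Let $x$ and $\hat x$ be team equilibria of $\Phi^{\rm peer}$ before and after the attack. Then every server satisfies*

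$$0\le\tau_i^\alpha(\hat x_i)-\tau_i(x_i)\le\|\alpha\|_\infty, \tag{3}$$

*and*

$$\mathcal C^\alpha(\hat x)\le\mathcal C^0(x)+(1+\rho)\|\alpha\|_\infty. \tag{4}$$

*For each $\rho\in(0,1)$, the factor $1+\rho$ is tight even for single-server attacks and affine delays. In particular, $G(\Phi^{\rm peer})=2$.*

The bound does not depend on the number of servers, the access sets, or the steepness of the delays. A machine needs only each accessible server's current delay, machine load, and nominal delay curve. It does not need to detect the attack.

The derivative in (2) is evaluated at the machine load. A machine job thus behaves as if it passed through a machines-only queue with delay $g(z)$ before joining the shared server. The system becomes a network of monotone resistors, and (3) is an analogue of the classical no-gain property of such networks [11].

### C. No secure efficient rule is more altruistic

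The peer rule disregards the delay that machines impose on humans. Our main result shows that this is unavoidable. Call $\Phi[\tau](h,z)-\tau(h+z)$ the *surcharge* of a rule.

**Theorem III.3.** *Let $\Phi$ be an efficient local rule with $G(\Phi)<\infty$. For every $\tau\in\mathcal T$ and $z\ge0$, its surcharge is nonincreasing in the human load $h$. Consequently,*

$$\Phi[\tau](h,z)\le\Phi^{\rm peer}[\tau](h,z)\quad\text{for all }\tau,h,z. \tag{5}$$

*The same holds if $\mathcal T$ is replaced throughout by the polynomials with nonnegative coefficients, of unrestricted degree.*

The boundary is sharp. The peer rule has gain $2$, while an efficient local rule that exceeds it by any amount, for one delay function at one pair of loads, has infinite gain. In particular:

- The peer rule is the only secure efficient local rule whose surcharge never falls when humans arrive.
- A secure efficient local rule must distinguish human from machine load. By Proposition II.1, the only efficient rule that depends on total load alone is $\Phi^{\rm mc}$.
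- The rule $\tau(h+z)+z\tau'(h+z)$ has infinite gain. It describes a fleet minimizing its own total delay, as in [2], and agrees with the peer rule on affine delays.

### D. The peer rule is the best secure efficient rule on unconstrained systems

Inequality (5) yields a comparison of costs that holds instance by instance.

**Theorem III.4.** *Fix the servers and total mass of an unconstrained system, and fix any attack $\alpha$. Let $x$ be a team equilibrium of $\Phi^{\rm peer}$ at machine share $\rho$. Let $\tilde x$ be a team equilibrium of any secure efficient local rule at machine share $\tilde\rho\le\rho$. Then $\mathcal C^\alpha(x)\le\mathcal C^\alpha(\tilde x)$.*

Taking both rules to be the peer rule shows that converting humans to machines never hurts an unconstrained system. The monotonicity established in [1] is thus retained. For example, with delays $1$ and $s$ and $R=1$, the peer rule has cost $\frac34+\frac14(1-\rho)^2$, which falls from the selfish cost to the optimum.

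The other guarantee of [1], exact optimality at a machine share below one, cannot be retained by any secure efficient local rule.

**Corollary III.5.** *Consider two unconstrained servers with $\tau_i(s)=s$, total mass $2$, and $\rho<1$. Attack server 1 with strength $a\in(0,4)$. No secure efficient local rule has an optimal team equilibrium.*

*Proof.* The optimal loads are $x_1=1-a/4$ and $x_2=1+a/4$. Server 1 is then strictly slower, so at equilibrium it carries only machines, and $z_2<x_2$. Its index is $2x_1+a=2x_2$. By (5), the index of server 2 is at most $x_2+z_2<2x_2$, so the machines on server 1 would move. ∎

The marginal-cost rule is optimal on this system whenever $\rho\ge1/2$ [1]. Within efficient local rules, a designer must therefore choose between strong emergent security on the simplest mixed system and finite gain on all systems.

### E. Guarantees on general networks

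Now let each class choose from a finite family of *sets* of servers, with delays and indices added over the chosen set. This model includes the constrained server model and multicommodity routing.

**Theorem III.6.** *In this model, suppose the delays are polynomials with nonnegative coefficients and degree at most $p$, where $p\ge1$. Let $x$ and $\hat x$ be team equilibria of $\Phi^{\rm peer}$ before and after any attack $\alpha$. Let $D=\mathcal C^\alpha(x)-\mathcal C^0(x)$ be the damage the attack would do if no job moved. Then*

$$\sqrt{\mathcal C^\alpha(\hat x)}\le\sqrt{\mathcal C^0(x)}+\tfrac12\sqrt{(p+5)D}. \tag{6}$$

*Moreover, with $\beta_p=p(p+1)^{-(p+1)/p}$,*

$$\mathcal C^\alpha(\hat x)\le\frac{1+1/e}{1-\beta_p}\,\min_y\mathcal C^\alpha(y). \tag{7}$$

By (6), direct damage $\varepsilon\,\mathcal C^0(x)$ raises the cost by a factor of at most $1+O(\sqrt{p\varepsilon}+p\varepsilon)$. The collapse of Theorem III.1 is thus impossible on any such network. A similar square-root dependence governs approximate equilibria of all-selfish populations [8].

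The factor $1/(1-\beta_p)=\Theta(p/\log p)$ is the all-human price of anarchy [12]. By (7), a team using the peer rule has a worst-case ratio at most $1.37$ times as large. It need not improve on the all-human outcome in each constrained instance.

## IV. Conclusion

Under arbitrary convex delays and access constraints, local machine rules can combine optimality at full penetration with a bounded response to attacks. To do so, they must not raise their surcharge when humans arrive. The peer rule is the largest rule with both properties, and it performs best among them on every unconstrained system.

The converse uses shift invariance and delays of unbounded steepness. We have not determined how much more altruism is safe at a fixed polynomial degree, or what machines could achieve by sharing information across servers.

## Appendix

Below, the *perceived cost* of a server means its delay for a human and its index for a machine.

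### Proof of Theorem III.1

Let $K=(p+1)/(k+1)$, so that $\gamma^{1/p+1/k}=K$. Take $n=2N$ servers, and set $d_j=k$ for odd $j$ and $d_j=p$ for even $j$.

For $j<n$, class $j$ can access servers $j$ and $j+1$. Class $n$ is pinned to server $n$. Odd classes are human and even classes are machine. Their masses are

$$r_1=1,\qquad r_j=\gamma^{-1/d_j}r_{j-1}\quad(1<j<n),\qquad r_n=\frac{r_{n-1}}{\gamma^{1/p}-1}.$$

Set $t_{2l+1}=t_{2l+2}=K^l$ for $0\le l<N$, and let $\tau_j(s)=t_j(s/r_j)^{d_j}$.

*Before the attack.* Place each class $j$ on server $j$. That server has delay $t_j$ and marginal cost $(d_j+1)t_j$. Each human class sees equal delays on its two servers. Each unpinned machine class sees equal marginal costs, because $(p+1)K^l=(k+1)K^{l+1}$. The profile is therefore an equilibrium. It is also optimal, because the marginal costs are nondecreasing in $j$.

*After the attack.* Attack server 1 with strength $\gamma$, and move each class $j<n$ to server $j+1$. On every server $j\ge2$, the load is multiplied by $\gamma^{1/d_j}$, so both the delay and the marginal cost are multiplied by $\gamma$. Server 1 is empty and has delay $\gamma$, the same as server 2. All the indifferences persist, so this profile is an equilibrium.

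*Costs.* We have $r_{2l+1}=K^{-l}$. Each odd server thus contributes $1$ to the pre-attack total delay $T$, so $T\ge N$, while the total mass is bounded independently of $N$. To obtain machine share $\rho$, add a server with delay $s$ and pin to it a bounded mass of the required type.

The post-attack total delay is at least $\gamma^{1+1/p}(T-O(1))$, which exceeds $\gamma T$ for large $N$. Also $\mathcal C^0(x)=T/R\to\infty$, so $\gamma\le\varepsilon\,\mathcal C^0(x)$ for large $N$.

*Uniqueness.* We use a standard argument (see [13]). Suppose two equilibria $x,y$ of the same game have different total loads, and let $U=\{i:x_i>y_i\}$. Some class has more mass on $U$ in $x$ than in $y$. It uses some $i\in U$ in $x$ and some $j\notin U$ in $y$. Its perceived costs $\pi_i,\pi_j$ are strictly increasing in total load, so

$$\pi_i(x_i)\le\pi_j(x_j)\le\pi_j(y_j)\le\pi_i(y_i)<\pi_i(x_i),$$

a contradiction. ∎

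### Proof of Theorem III.2

**Lemma A.1.** *Let $x$ and $\hat x$ be equilibria of the peer rule under attacks $\alpha$ and $\hat\alpha$, where $\hat\alpha_i-\alpha_i\le a$ for all $i$. Let $u_i$ and $v_i$ be the changes in the delay and the index of server $i$ from $x$ to $\hat x$. Then $u_i\le a$ and $v_i\le a$ for all $i$.*

*Proof.* Let $U=\{i:u_i>a\}$ and $V=\{i:v_i>a\}$.

Suppose a human class had more mass on $U$ in $\hat x$ than in $x$. It would use some $i\in U$ in $\hat x$ and some $j\notin U$ in $x$. Server $i$ would be no slower than $j$ in $\hat x$ and no faster than $j$ in $x$. This gives $u_i\le u_j$, which is impossible. Hence the human load on $U$ does not increase. By the same argument, the machine load on $V$ does not increase. Therefore

$$
\begin{aligned}
0&\ge\sum_{U}(\hat h_i-h_i)+\sum_{V}(\hat z_i-z_i)\\
&=\sum_U(\hat x_i-x_i)+\sum_{U\setminus V}(z_i-\hat z_i)+\sum_{V\setminus U}(\hat z_i-z_i).
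\end{aligned}\tag{8}
$$

On $U$, the delay rises by more than the attack does, so $\hat x_i>x_i$. Next, (2) gives

$$v_i-u_i=g_i(\hat z_i)-g_i(z_i). \tag{9}$$

Since $g_i$ is nondecreasing, $\hat z_i<z_i$ on $U\setminus V$ and $\hat z_i>z_i$ on $V\setminus U$. Every term in the last line of (8) is thus strictly positive, so $U$ and $V$ are empty. ∎

Now let $x$ and $\hat x$ be as in the theorem, and let $a=\|\alpha\|_\infty$. Apply the lemma once as stated, and once with the profiles exchanged and bound $0$. This gives $u_i,v_i\in[0,a]$ and proves (3).

Adding the two inequalities (1) for the equilibrium $\hat x$, with comparison profile $x$, gives

$$R\,\mathcal C^\alpha(\hat x)\le\sum_i x_i\tau_i^\alpha(\hat x_i)+\sum_i g_i(\hat z_i)(z_i-\hat z_i).$$

By (3), the first sum is at most $R\,\mathcal C^0(x)+aR$. In the second sum, terms with $\hat z_i\ge z_i$ are nonpositive. If $\hat z_i<z_i$, convexity of $\tau_i$ and (9) give

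$$
\begin{aligned}
g_i(\hat z_i)(z_i-\hat z_i)&=\hat z_i\big(z_i\tau_i'(\hat z_i)-g_i(\hat z_i)\big)\\
&\le\hat z_i\big(g_i(z_i)-g_i(\hat z_i)\big)=\hat z_i(u_i-v_i)\le a\hat z_i.
\end{aligned}
$$

The second sum is therefore at most $a\rho R$, which proves (4).

For tightness, take $\tau_1\equiv1$, $\tau_2(s)=s$, and $\tau_3\equiv2$. Humans of mass $H=(1-\rho)/\rho$ can access $\{1,2\}$, and machines of mass $1$ can access $\{2,3\}$. Placing the humans on server 1 and the machines on server 2 gives an equilibrium.

Attack server 1 with strength $a\le\min\{1,H/2\}$. Move human mass $2a$ to server 2 and machine mass $a$ to server 3. Server 2 then has delay $1+a$ and index $2$, so this is an equilibrium. The cost has risen by $(1+\rho)a-\rho a^2$. Letting $a\to0$ proves tightness. ∎

### Proof of Theorem III.3

Let $c^*\in[0,\infty]$ be the infimum of the constants $c\ge0$ such that

$$\Phi[\tau](h_1,z)-\Phi[\tau](h_0,z)\le c\,\big(\tau(h_1+z)-\tau(h_0+z)\big) \tag{10}$$

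for all $\tau\in\mathcal T$, $z\ge0$, and $0\le h_0<h_1$. If $c^*$ is finite, then (10) holds with $c=c^*$. It suffices to prove $c^*\le1$. The surcharge is then nonincreasing in $h$, and (5) follows because it equals $g(z)$ at $h=0$.

We first show that a secure rule must respond at least as strongly to machine arrivals as it ever does to human arrivals. We then show that if $c^*>1$, this forces an expensive exchange of humans for machines. The first step needs a lemma that replaces differentiability.

**Lemma A.2.** *Let $\varphi,\psi$ be continuous on $[s_0,s_1]$, with $\psi(s_1)-\psi(s_0)>\varphi(s_1)-\varphi(s_0)$. Suppose that $\varphi$ is nondecreasing or $\psi$ is strictly increasing. Then there are $\bar s\in[s_0,s_1)$ and $\delta>0$ such that, for each $w\in(0,\delta]$, some $s\in(\bar s,s_1]$ satisfies*

$$\varphi(s)-\varphi(\bar s)<w<\psi(s)-\psi(\bar s).$$

*Proof.* Let $\bar s$ be the largest minimizer of $\psi-\varphi$. Then $\bar s<s_1$. Under either hypothesis, every $s>\bar s$ satisfies

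$$\psi(s)-\psi(\bar s)>\max\{\varphi(s)-\varphi(\bar s),\,0\}.$$

The average of the two sides is continuous, vanishes at $\bar s$, and has a positive value $\delta$ at $s_1$. Choose $s$ where this average equals $w$. ∎

**Lemma A.3.** *Let $\Phi$ be a secure efficient local rule with $c^*>0$. Then every strictly increasing $\sigma\in\mathcal T$, every $h\ge0$, and all $0\le z_0<z_1$ satisfy*

$$\Phi[\sigma](h,z_1)-\Phi[\sigma](h,z_0)\ge c^*\big(\sigma(h+z_1)-\sigma(h+z_0)\big). \tag{11}$$

*Proof.* Suppose (11) fails. We can then choose finite constants $0<\tilde c<c<c^*$ with

$$\Phi[\sigma](h,z_1)-\Phi[\sigma](h,z_0)<\tilde c\,\big(\sigma(h+z_1)-\sigma(h+z_0)\big). \tag{12}$$

Since $c<c^*$, there are also $\tau,z,h_0,h_1$ that violate (10) for this $c$. By continuity, we may assume $z>0$ in that violation and $h>0$ in (12).

Let $\lambda=c/\tilde c>1$. Fix $N\ge1$ and set $w_l=\lambda^lw_0$ for $0\le l\le N$. Choose $w_0>0$ so small that $w_N$ is below the value $\delta$ in both of the following applications of Lemma A.2.

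*Step 1: Two kinds of server.* Apply Lemma A.2 on $[h_0,h_1]$ to $\varphi=\tau(\cdot+z)$ and $\psi=\Phi[\tau](\cdot,z)/c$, with $w=w_{l-1}$. Then lower the final machine load slightly, which preserves the strict inequalities. For each $l=1,\dots,N$, we obtain a server $A_l$ with delay function $\tau$ and with initial and final load pairs such that:

- its human load rises and its machine load falls;
- its delay changes by less than $w_{l-1}$;
- its index rises by more than $c\,w_{l-1}$.

Next apply Lemma A.2 on $[z_0,z_1]$ to $\varphi=\Phi[\sigma](h,\cdot)/\tilde c$ and $\psi=\sigma(h+\cdot)$, with $w=w_l$. Then lower the final human load slightly. We obtain a server $B_l$ with delay function $\sigma$ such that:

- its machine load rises and its human load falls;
- its index changes by less than $\tilde c\,w_l=c\,w_{l-1}$;
- its delay rises by more than $w_l$.

All changes here are signed.

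*Step 2: Layers.* Form layers $0,1,\dots,2N+1$ as follows.

- Layer $0$ is one server of constant delay. It is attacked with strength $w_0$, and its loads change from $(H,0)$ to $(0,0)$.
- Layers $2l-1$ and $2l$ consist of copies of $A_l$ and $B_l$, respectively.
- Layer $2N+1$ is one server with delay $\frac12w_N(s/X)^X$, where $X$ is a positive integer. Its loads change from $(X,0)$ to $(X+1,0)$. Since $2\le(1+1/X)^X<3$, its delay rises by an amount in $[w_N/2,w_N]$.

For $0\le j\le2N$, let *link* $j$ join layers $j$ and $j+1$. Its type is human for even $j$ and machine for odd $j$. By Step 1, layer $j$ loses jobs of this type and layer $j+1$ gains them. Moreover:

(∗) For the type of link $j$, the change in perceived cost on layer $j$ is positive and is at least the change on layer $j+1$.

Working backward from the last layer, choose the numbers of copies, and finally $H$, so that on each link layer $j$ loses strictly more mass than layer $j+1$ gains.

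Next add a constant $b_j$ to all delays in layer $j$, so that the two layers of each link have equal initial perceived costs for that link's type. This fixes the differences $b_{j+1}-b_j$. Take $b_0$ large enough that every $b_j$ is nonnegative. By shift invariance, (∗) is unaffected.

*Step 3: Classes.* On each server, and for each type, pin the smaller of the initial and final loads. For each link $j$, create two classes of its type. Both start evenly spread over layer $j$.

The first class has the mass that layer $j+1$ gains. It can access both layers and ends evenly spread over layer $j+1$.

The second class has the remaining mass that layer $j$ loses. It can access layer $j$ and a new private server, where it ends. The private server has constant delay equal to the initial perceived cost on layer $j$. Its perceived cost equals this constant at every load, by Proposition II.1 if the class is a machine class.

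These classes produce exactly the prescribed loads. Initially, every class is indifferent among its accessible servers. By (∗), every class ends on servers of least perceived cost. The two profiles are therefore team equilibria before and after the attack.

*Step 4: The gain.* Only the last server and its pinned jobs depend on $X$, since that server's initial delay and its gain in load do not. The total delay rises by at least $Xw_N/2-O(1)$, and the total mass is $X+O(1)$. Letting $X\to\infty$ gives

$$G(\Phi)\ge\frac{w_N}{2w_0}=\frac{\lambda^N}{2}.$$

Since $N$ is arbitrary, this contradicts security. ∎

To finish the proof of the theorem, suppose $c^*>1$. Apply (11) with $\sigma(s)=s$ and $h=0$. Efficiency gives $\Phi[\sigma](0,z)=2z$, so $c^*\le2$. In particular, (10) holds with $c=c^*$.

Fix $a>0$. For an integer $q\ge1$, let $\sigma(s)=s^q$ and $\eta=(1+a)^{1/q}-1$. Inequality (10) with $h_0=0$, together with efficiency, gives

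$$\Phi[\sigma](\tfrac13,\tfrac23)\le(q+1)(\tfrac23)^q+c^*.$$

Inequality (11) with $z_0=0$, together with nonnegativity of the index, gives

$$\Phi[\sigma](\tfrac23,\tfrac13+\eta)\ge c^*\big(1+a-(\tfrac23)^q\big).$$

Let $b=c^*(1+a/2)$. For large $q$ we have $\eta\le1/6$ and

$$\Phi[\sigma](\tfrac13,\tfrac23)\le b\le\Phi[\sigma](\tfrac23,\tfrac13+\eta). \tag{13}$$

We now adapt the three-link example of [5]. Take $\tau_1\equiv1$, $\tau_2=\sigma$, and $\tau_3\equiv b$. Pin human mass $1/3$ and machine mass $1/3+\eta$ to server 2. Add a human class of mass $1/3$ with access $\{1,2\}$ and a machine class of mass $1/3-\eta$ with access $\{2,3\}$.

Before the attack, place these two classes on servers 1 and 2, respectively. After an attack of strength $a$ on server 1, place them on servers 2 and 3. The humans are indifferent in both profiles, and (13) gives the machines' conditions. Both profiles are thus equilibria.

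Initially every job has delay $1$. Afterward every job has delay at least $1$, and mass at least $1/6$, out of a total of $4/3$, has delay at least $c^*$. Hence

$$G(\Phi)\ge\frac{c^*-1}{8a}.$$

Letting $a\to0$ contradicts security. Thus $c^*\le1$.

This proof and that of Proposition II.1 use only shifts of given delay functions, constants, and shifted monomials. They therefore also apply within the class of polynomials with nonnegative coefficients. ∎

### Proof of Theorem III.4

Absorb the attack into the delay functions. Let $L$ and $M$ be the least delay and least peer index over all servers in $x$. Let $\tilde L$ and $\tilde M$ be the least delay and least index in $\tilde x$, under its own rule. For every $i$,

$$m_i(x_i)\ge\tau_i(x_i)+g_i(z_i)\ge M\ge L,$$

and $m_i(x_i)=M$ whenever $h_i=0<x_i$.

Suppose $\tilde x$ is strictly cheaper than $x$. By convexity and equality of the total masses,

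$$0>\sum_i\big(m_i(x_i)-M\big)(\tilde x_i-x_i).$$

Some server $k$ therefore has $m_k(x_k)>M$ and $\tilde x_k<x_k$. It must have $h_k>0$, so $\tau_k(x_k)=L<m_k(x_k)$. Thus $\tau_k'(x_k)>0$, and consequently $\tilde L\le\tau_k(\tilde x_k)<L$. It follows that

$$\tilde h_i>0\ \Longrightarrow\ \tau_i(\tilde x_i)=\tilde L<\tau_i(x_i)\ \Longrightarrow\ \tilde x_i<x_i. \tag{14}$$

Some server $l$ has $\tilde x_l>x_l$. By (14), it carries only machines in $\tilde x$. Efficiency then gives $\tilde M=m_l(\tilde x_l)\ge m_l(x_l)\ge M$.

Consider any server with $\tilde h_i>0$. If $z_i>0$, then (5) gives

$$\tilde L+g_i(\tilde z_i)\ge\tilde M\ge M=\tau_i(x_i)+g_i(z_i)>\tilde L+g_i(z_i),$$

so $\tilde z_i>z_i$. If $z_i=0$, then $\tilde z_i\ge z_i$ trivially. In either case, (14) yields $\tilde h_i<h_i$.

Since $h_k>0$, the total human mass is strictly smaller in $\tilde x$ than in $x$. This contradicts $\tilde\rho\le\rho$. ∎

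### Proof of Theorem III.6

Write $\tau_i(s)=\sum_{k=0}^pa_{ik}s^k$ and $T^\alpha=R\,\mathcal C^\alpha$. The inequalities (1) remain valid in this model. For a load vector $y$, define the vector

$$f(y)=\Big(\sqrt{\tfrac{k}{k+1}a_{ik}}\;y_i^{(k+1)/2}\Big)_{i,\ 1\le k\le p}.$$

Its Euclidean norm satisfies $\|f(y)\|^2=\sum_i\int_0^{y_i}g_i$. Consider the function

$$\sum_i\Big(\int_0^{x_i}\tau_i^\alpha+\int_0^{z_i}g_i\Big)=T^\alpha(x)-\|f(x)\|^2+\|f(z)\|^2. \tag{15}$$

It is convex, and its partial derivatives in $h_i$ and $z_i$ are the delay and the peer index. Its minimizers over profiles are therefore exactly the team equilibria under $\alpha$. This is a two-type version of the Beckmann potential [14]; see [15] for general conditions under which such potentials exist.

*Proof of (6).* Put $T=T^0(x)$ and $E=RD=\sum_i\alpha_ix_i$. Let $\xi=\|f(\hat x)-f(x)\|$ and $\zeta=\|f(\hat z)-f(z)\|$. Adding (1) for both equilibria gives

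$$\sum_i\big(\tau_i(\hat x_i)-\tau_i(x_i)\big)(\hat x_i-x_i)+\sum_i\big(g_i(\hat z_i)-g_i(z_i)\big)(\hat z_i-z_i)\le\sum_i\alpha_i(x_i-\hat x_i)\le E.$$

For $k\ge1$ and $s,t\ge0$, the Cauchy–Schwarz inequality applied to $\int_s^t w^{(k-1)/2}\,dw$ gives

$$(t^k-s^k)(t-s)\ge\frac{4k}{(k+1)^2}\big(t^{(k+1)/2}-s^{(k+1)/2}\big)^2.$$

Apply this term by term, noting that $g_i(s)=\sum_kka_{ik}s^k$ and $4k/(k+1)\ge2$. We obtain

$$\frac{4}{p+1}\,\xi^2+2\zeta^2\le E.$$

Hence $\xi^2\le(p+1)E/4$ and, by Cauchy–Schwarz again, $\xi+\zeta\le\frac12\sqrt{(p+3)E}$.

The profile $\hat x$ minimizes (15), and $\|f(z)\|\le\|f(x)\|\le\sqrt T$. Therefore

$$
\begin{aligned}
T^\alpha(\hat x)&\le T+E+\big(\|f(\hat x)\|^2-\|f(x)\|^2\big)+\big(\|f(z)\|^2-\|f(\hat z)\|^2\big)\\
&\le T+E+\xi^2+2\sqrt T\,(\xi+\zeta)\\
&\le\Big(\sqrt T+\tfrac12\sqrt{(p+5)E}\Big)^2.
\end{aligned}
$$

Dividing by $R$ proves (6).

*Proof of (7).* Let $y$ be optimal under $\alpha$. Its machine load on server $i$ is at most $y_i$, so (1) gives

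$$T^\alpha(\hat x)\le\sum_i y_i\tau_i^\alpha(\hat x_i)+\sum_i g_i(\hat z_i)(y_i-\hat z_i).$$

For $s,t\ge0$ and $1\le k\le p$, one-variable maximization gives

$$s^kt\le t^{k+1}+\beta_ps^{k+1},\qquad ks^k(t-s)\le\Big(\frac{k}{k+1}\Big)^{k+1}t^{k+1}\le\frac{t^{k+1}}{e}.$$

The first inequality is the usual price-of-anarchy estimate [12], with $\beta_p=\max_{0\le w\le1}(w-w^{p+1})$. It also holds for $k=0$. Applying these bounds term by term yields

$$T^\alpha(\hat x)\le(1+1/e)\,T^\alpha(y)+\beta_p\,T^\alpha(\hat x),$$

which rearranges to (7). ∎
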